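# Graph kernels, girth and the chromatic number

Claude

*Autonomous unpublished manuscript*

## Abstract

Erdős' graphs of large girth and large chromatic number are the standard evidence that local statistics miss global properties of graphs. Johansson et al. (2014) left open whether graph kernels capture such properties even approximately. We answer this for the chromatic, independence and clique numbers along the Weisfeiler–Leman (WL) hierarchy, and find that large girth is the favourable case. For every $\varepsilon>0$, the $n^\varepsilon$-dimensional WL kernel determines an $n$-vertex graph of bounded degree and large enough constant girth up to a constant number of forests. Without any degree bound, it still determines the chromatic number within a constant factor. On general graphs, the worst-case factor in dimension $k$ is $(n/k)^{1-o(1)}$ for every $k$, so the trivial estimate is essentially optimal. This lower bound also holds for the Lovász $\vartheta$ and SVM-$\vartheta$ kernels.

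## 1. Introduction

Most graph kernels count walks, shortest paths, small subgraphs or refined vertex colours. Johansson et al. (2014) argued that such features may be blind to global properties. Their leading example was Erdős' (1959) construction of graphs that look like trees around every vertex and yet need many colours. They proposed two kernels built on geometric embeddings, and recorded as open whether existing kernels approximate parameters such as the chromatic number.

If two graphs have the same feature vector, no classifier using the kernel can tell them apart. A kernel therefore determines a parameter only up to the largest ratio between its values on two such graphs. We study this ratio for the $k$-dimensional WL kernels (Morris et al., 2017), with refinement run until it stabilizes. These subsume the classical kernels. We write $G\equiv_k H$ when $G$ and $H$ have equal features, and $\chi,\alpha,\omega$ for the chromatic, independence and clique numbers.

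**Main contributions** Our first result is a rigidity theorem, see Section 3. Suppose that $G$ has girth greater than $2^{\ell+1}$ and maximum degree $\Delta$. For some $k=O(\ell\Delta n^{1/\ell})$, every $H\equiv_k G$ is assembled from the same induced subgraphs as $G$, and the edges joining these subgraphs form $\ell$ forests. For arbitrary degrees, dimension $O(\ell n^{3/\ell})$ determines $\chi$ and $\alpha$ within a factor $2\ell^2$. No randomness, regularity or expansion is assumed.

Our second result settles the general case up to lower-order terms, see Section 4. With $r=n/k$, the largest ratio of $\chi$, $\alpha$ or $\omega$ between $k$-equivalent graphs lies between $r\cdot2^{-O(\sqrt{\log r\log\log r})}$ and $\lceil r\rceil$. Both kernels of Johansson et al. are subject to the same lower bound. If only the short odd cycles are forbidden, the ratio remains polynomial even for $k=n^{1-\varepsilon}$.

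The positive results concern the information held in a feature vector. They need growing dimension and do not give efficient colouring algorithms.

## 2. Graph kernels

This section reviews earlier work and the facts that we use.

Kriege et al. (2018) showed that several popular kernels miss basic graph properties, see also the survey by Kriege et al. (2020). Cai et al. (1992) constructed non-isomorphic graphs that are equivalent in linear dimension. O'Donnell et al. (2014) and Pikhurko & Verbitsky (2026) obtained indistinguishable pairs that are far apart in edit distance. Atserias & Dawar (2019) proved constant-factor gaps between equivalent graphs for vertex cover. Dawar & Molnár (2025) showed that no fixed dimension separates 3-colourable graphs from graphs needing any given constant number of colours.

The hardness theorems of Håstad (1999) and Feige & Kilian (1998) concern computation and do not supply equivalent graphs. The result closest to Section 4 is that of Tulsiani (2009), whose integrality gaps for the Lasserre hierarchy have the same lower-order term as ours.

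On the positive side, marking a few vertices and refining is known to identify random regular graphs (Bollobás, 1982), primitive coherent configurations (Babai, 1981) and Steiner designs (Babai & Wilmes, 2013; Chen et al., 2013). We know of no earlier result of this kind for arbitrary graphs of large girth.

**Definition 1.** *(Hella, 1996) The bijective game on $G,H$ is played with pairs of pebbles. In each round Spoiler lifts a pair, Duplicator chooses a bijection $f:V(G)\to V(H)$, and Spoiler places the pair on some $v$ and $f(v)$. Duplicator loses if the pebbles do not define a partial isomorphism. A position is* winning *if she can play forever from it.*

We have $G\equiv_kH$ exactly when the empty position is winning with $k+1$ pairs. This is also equivalent to agreement on all sentences of counting logic with $k+1$ variables (Cai et al., 1992; Hella, 1996). For $k\ge2$, such graphs have equal spectra and equal counts of walks, shortest paths, subtree patterns and graphlets on at most $k+1$ vertices.

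A partition of the vertices is *equitable* if, for all classes $X,Y$, every vertex of $X$ has the same number $d(X,Y)$ of neighbours in $Y$. To *pin* a tuple $S$ of vertices is to give each its own colour. Colour refinement then produces an equitable partition $\mathcal P(S)$. Further pins refine this partition, and vertices in one class have equal distances to each pin.

We use three standard facts (Immerman & Lander, 1990; Cai et al., 1992).

- **(F1)** If a winning position $(S,T)$ leaves two pairs unused, refinement of $(G,S)$ and $(H,T)$ gives the same colours, class sizes and numbers $d(X,Y)$.
- **(F2)** A winning position with an unused pair extends to a winning position containing any prescribed vertex of $G$.
- **(F3)** If $G\equiv_kH$, then the subgraphs induced by any set of stable colours are $k$-equivalent. For $k\ge4$, the components of $G$ and $H$ can be matched into $(k-3)$-equivalent pairs.

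The last statement holds because three extra variables suffice to relativize a sentence to the component of a vertex.

## 3. Graphs of large girth

In this section we prove the following theorem and derive its consequences.

**Theorem 1.** *Let $\ell\ge1$ be an integer. Let $G$ have at most $n$ vertices, maximum degree at most $\Delta$ and girth greater than $2^{\ell+1}$. Suppose that $H\equiv_kG$ with*
$$k\ \ge\ 2\ell(\Delta+1)\lceil n^{1/\ell}\rceil+4 .$$
*Then there are partitions $V(G)=\bigsqcup_iW_i$ and $V(H)=\bigsqcup_iW_i'$ with $G[W_i]\cong H[W_i']$ for all $i$, such that in each graph the edges between different parts form a union of $\ell$ forests.*

A few pins cannot be expected to split all colour classes at once. Instead we group the classes so that each group is controlled by a single class, and we split only that class. After the split, every new group is controlled by just one of the pieces. The groups can then be treated separately, with the same pebbles reused for each.

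### 3.1. Control between colour classes

A walk $v_0,\dots,v_h$ is *non-backtracking* if $v_{i-1}\ne v_{i+1}$ for $0<i<h$. In an equitable partition such walks can be copied.

**Lemma 1.** *Let $v_0,\dots,v_h$ be non-backtracking, and let $u$ lie in the class of $v_s$. There is a non-backtracking walk $u_0,\dots,u_h$ with $u_s=u$ and each $u_i$ in the class of $v_i$. If $s=0<h$, then $u_1$ may be any prescribed neighbour of $u$ in the class of $v_1$.*

*Proof.* If $u_i$ and $v_i$ share a class, there is a class-preserving bijection from the neighbours of $v_i$ to those of $u_i$. We may prescribe its value at one neighbour, provided that the value lies in the right class. Start at $s$ and extend outwards, each time prescribing the image of the vertex just left. Injectivity prevents backtracking. ∎

**Definition 2** (Control)**.** *For classes $X,Y$ of an equitable partition, write $X\to_LY$ if*

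*(a) $d(X,Y)=1$, or*

*(b) some non-backtracking walk of length at most $L$ has both ends in $X$ and visits $Y$.*

*We say that $X$* controls $Y$ at length $L$ *if a chain of such steps, possibly empty, leads from $X$ to $Y$.*

By Lemma 1, the walk in (b) can be made to pass through any given vertex of $Y$. The girth enters the proof of Theorem 1 only through the next lemma.

**Lemma 2.** *If the girth exceeds $L$ and a singleton class controls $Y$ at length $L$, then $Y$ is a singleton.*

*Proof.* It suffices to treat one step $\{x\}\to_LY$. In case (a), every vertex of $Y$ is adjacent to $x$ by equitability, so $|Y|=1$. In case (b) the walk is closed. A closed non-backtracking walk of positive length contains a cycle that is no longer than the walk. Hence the length is zero and $Y=\{x\}$. ∎

The key property of control is that it passes to single pieces under refinement.

**Lemma 3.** *Let $\mathcal P'$ refine $\mathcal P$, both equitable, and let $X$ control $Y$ at length $L$ in $\mathcal P$. Then every class $Y'\subseteq Y$ of $\mathcal P'$ is controlled at length $2L$ by some class $X'\subseteq X$ of $\mathcal P'$.*

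*Proof.* Working backwards along the chain, we may assume $X\to_LY$. Write $d'$ for the neighbour counts of $\mathcal P'$, and fix $y\in Y'$.

In case (a), $y$ has a neighbour in $X$. Its class $X'$ satisfies $1\le d'(X',Y')\le d(X,Y)=1$, as required.

In case (b), take a non-backtracking walk $v_0,\dots,v_h$ with $h\le L$, both ends in $X$, and $v_s=y$. Let $Z_i$ be the class of $v_i$ in $\mathcal P'$. If $d'(Z_i,Z_{i+1})=1$ for all $i<s$, then $Z_0$ controls $Y'$ by steps of type (a).

Otherwise some $v_i$ with $i<s$ has a neighbour $u_{i+1}\neq v_{i+1}$ in $Z_{i+1}$. By Lemma 1, the walk $v_i,v_{i+1},\dots,v_h$ has a copy $v_i,u_{i+1},\dots,u_h$ in $\mathcal P'$. Then
$$v_h,\dots,v_{i+1},\,v_i,\,u_{i+1},\dots,u_h$$
is non-backtracking, has length at most $2L$, visits $y$, and has both ends in $Z_h$. So $Z_h\to_{2L}Y'$. ∎

We next show that control is plentiful. Call $X$ a *parent* of $Y$ if $d(Y,X)=1$ and $d(X,Y)\ge2$. An edge is *exceptional* if the class of one end is the only parent of the class of the other end.

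Given a union $U$ of classes, join two classes in $U$ whenever there are non-exceptional edges between them. The connected components of this graph on classes are the *units* of $U$. All these notions depend only on the numbers $d(X,Y)$.

**Lemma 4.** *The edges between different units form a forest. Each class of a unit controls every class of that unit at length $4$.*

*Proof.* Edges between different units are exceptional. Direct each exceptional edge towards the parent class. Every vertex then has out-degree at most one, so any cycle would be a directed cycle. This is impossible, because a parent $X$ of $Y$ satisfies $|Y|=d(X,Y)|X|>|X|$.

For the second claim, let $X$ and $Y$ be joined by a non-exceptional edge. We show that $X\to_4Y$. If $d(X,Y)=1$, this is (a). If $d(Y,X)\ge2$, a walk $x,y,x'$ with $x\ne x'$ gives (b).

In the remaining case $X$ is a parent of $Y$, so $Y$ has another parent $Z$. Choose $z\in Z$ and distinct neighbours $y,y'\in Y$ of $z$. Let $x,x'$ be their neighbours in $X$. The walk $x,y,z,y',x'$ gives (b). ∎

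### 3.2. Splitting and reassembly

The next lemma uses the median argument from binary search in graphs (Emamjomeh-Zadeh et al., 2016).

**Lemma 5.** *Let $G$ be connected with maximum degree at most $\Delta$. Let $b,R\ge1$, and let $X$ be a set of at most $Rb$ vertices. After at most $2R(\Delta+1)$ further pins, every class contains at most $b$ vertices of $X$.*

*Proof.* Suppose that some class meets $X$ in a set $P$ with $|P|>b$. Choose a vertex $z$ minimizing $\sum_{x\in P}\operatorname{dist}(z,x)$. For each neighbour $z'$ of $z$, at most half of $P$ is strictly closer to $z'$ than to $z$, since otherwise $z'$ would have a smaller sum. Every $x\ne z$ is strictly closer to some neighbour. Pinning $z$ and its neighbours therefore splits $P$ into pieces of size at most $|P|/2$.

Repeat while possible. Any two sets treated are disjoint, or one lies in the other and has at most half its size. For each $i\ge0$, those with size in $(2^ib,2^{i+1}b]$ are thus disjoint, and there are at most $R/2^i$ of them. In total at most $2R$ sets are treated. ∎

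Put $R=\lceil n^{1/\ell}\rceil$ and $q=2R(\Delta+1)$. Given a winning position $(S,T)$ and a union $U$ of classes of $\mathcal P(S)$, let $U'$ be the set of vertices of $H$ with the same colours.

**Lemma 6.** *Let $G$ be connected with maximum degree at most $\Delta$, and let $(S,T)$ be a winning position with at least $jq+2$ unused pairs. Suppose that a class $X$ with $|X|\le R^j$ controls every class in $U$ at length $L\ge4$, and that the girth exceeds $2^jL$.*

*Then $U$ and $U'$ have partitions into sets $W_i$ and $W'_i$ with $G[W_i]\cong H[W'_i]$, such that in each graph the edges between different parts form a union of $j$ forests. Moreover, for each $i$ there are at most $jq$ further pins after which every vertex of $W_i$ is a singleton class.*

Neither $X$ nor the controlling chains need lie inside $U$. Refinement is always carried out in the whole graph.

*Proof.* We use induction on $j$. If $j=0$, all classes in $U$ are singletons by Lemma 2. By (F1), the colour-preserving bijection is an isomorphism from $G[U]$ to $H[U']$, and one part suffices.

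Let $j\ge1$. By Lemma 5, at most $q$ pins split $X$ into classes of size at most $R^{j-1}$. Extend the position by (F2), and form the units of $U$ in the refined partition. By (F1), the units of $U'$ have the same colours. By Lemma 4, the edges between different units form one forest in each graph.

Fix a unit and a class $Y'$ in it. By Lemma 3, a single new class $X'\subseteq X$ controls $Y'$ at length $2L$. By Lemma 4, $X'$ then controls the entire unit at length $2L$. The induction hypothesis applies to this unit with $j-1$ and $2L$.

Apply it to every unit, each time starting from the same extended position. The units are vertex-disjoint, so their forests combine into $j-1$ forests. Adding the forest between units completes the proof. ∎

*Proof of Theorem 1.* By (F3) it suffices to treat connected $G$, with $k-2\ge\ell q+2$ pairs available. Apply Lemma 5 to $X=V(G)$ with $b=R^{\ell-1}$, and extend the empty position by these pins. Every class now has size at most $R^{\ell-1}$.

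By Lemma 4, the edges between the units of $V(G)$ form a forest, and likewise in $H$. Each unit is controlled at length $4$ by any of its classes. Since the girth exceeds $4\cdot2^{\ell-1}$, Lemma 6 applies to each unit with $j=\ell-1$. ∎

### 3.3. Global parameters

Theorem 1 already determines the maximum cut and the minimum bisection up to an additive $\ell n$, whatever the number of edges. For the chromatic number we can remove the degree bound.

**Theorem 2.** *Let $G$ be an $n$-vertex graph of girth greater than $2^{\ell+1}$, and let $H\equiv_kG$ with $k\ge14\ell\lceil n^{1/\ell}\rceil^3$. Then $\chi(G)$ and $\chi(H)$ are within a factor $2\ell^2$ of each other, and so are $\alpha(G)$ and $\alpha(H)$.*

*Proof.* A subgraph of $G$ with average degree $d\ge2$ has a subgraph of minimum degree at least $d/2$. The girth exceeds $2\ell$, so breadth-first search to depth $\ell$ gives $(d/2-1)^\ell\le n$. Hence every subgraph of $G$ has average degree at most $2R+2\le4R$.

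Remove all vertices of degree at most $4R^2$, call them the first layer, and repeat in the remaining graph. Each round leaves less than a $1/R$ fraction of the vertices, so there are at most $\ell$ layers. Each layer is a union of stable colour classes and induces maximum degree at most $4R^2$.

We have $k\ge2\ell(4R^2+1)R+4$. By (F3), Theorem 1 therefore applies to each layer and its counterpart in $H$.

A union of $\ell$ forests is $(2\ell-1)$-degenerate and hence $2\ell$-colourable. Transfer a colouring of $G$ to the parts $W_i'$ of one layer, and take its product with a colouring of the forests. This colours that layer of $H$ with $2\ell\chi(G)$ colours. Disjoint palettes for the layers give $\chi(H)\le2\ell^2\chi(G)$.

Similarly, some layer contains a $1/\ell$ fraction of a maximum independent set of $G$. Its image in $H$ induces a union of $\ell$ forests, so $\alpha(H)\ge\alpha(G)/(2\ell^2)$.

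The conclusion of Theorem 1 is symmetric in $G$ and $H$, which gives the reverse inequalities. ∎

In particular, on any family whose girth tends to infinity, dimension $n^{o(1)}$ determines $\chi$ within a factor that grows as slowly as we like. With expansion, the kernel determines the graph itself.

**Corollary 1.** *In the setting of Theorem 1, suppose that more than $2\ell|W|$ edges leave every nonempty set $W$ containing at most half of the vertices of $G$. Then $H\cong G$.*

*Proof.* The graph $G$ is connected. If every part $W_i$ had at most half of the vertices, more than $\ell|V(G)|$ edges would join different parts, which is too many for $\ell$ forests. So some part is larger. By Lemma 6, at most $\ell q$ pins make more than half of the vertices singleton classes.

If other vertices remain, expansion shows that one of them has two singleton neighbours. Its whole class is adjacent to both. Since $G$ has no 4-cycle, that class is a singleton, a contradiction. Thus all classes are singletons, and (F1) gives an isomorphism. ∎

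## 4. Graphs with short cycles

We now determine what the kernels capture on general graphs. Logarithms are to base two.

**Theorem 3.** *Let $k\ge1$ and $r=n/k\ge4$. For each $\pi\in\{\chi,\alpha,\omega\}$, the maximum of $\pi(H)/\pi(G)$ over $n$-vertex graphs $G\equiv_kH$ is at most $\lceil r\rceil$ and at least*
$$r\cdot2^{-O(\sqrt{\log r\log\log r})}.$$

The lower bound comes from the following trade-off.

**Lemma 7.** *Let $k,u\ge1$ and $t\ge8$ be integers, and let $n\le k\,2^{tu/2}$. There are $n$-vertex graphs $G\equiv_kH$ with*
$$\chi(G)\le(\mathrm eu)^t\qquad\text{and}\qquad\alpha(H)\le2^{29u}k .$$

### 4.1. The construction

We use the conflict graph of Feige et al. (1996) for random constraints drawn from a linear code, following Schoenebeck (2008) and Tulsiani (2009). The idea of comparing a linear system with its homogeneous version goes back to Cai et al. (1992) and is used by Atserias & Dawar (2019). We give each coordinate of the code its own pool of variables, which provides the homogeneous graph with an actual colouring.

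*Proof of Lemma 7.* Put $N=tu$, $p=k+1$ and $M=2^{27u}k$.

**The graphs.** Let $D\subseteq\mathbb F_2^N$ be maximal among subspaces whose nonzero vectors have weight at least $t$. Every vector is within distance $t-1$ of $D$. Hence $C=D^\perp$ has size
$$K\le\sum_{i<t}\binom Ni\le(\mathrm eu)^t .$$

The variables are the elements of $[N]\times[M]$, and there are $m=\lfloor n/K\rfloor$ constraints. Each constraint $c$ chooses one variable from each pool $\{i\}\times[M]$, and a vector $b_c\in\mathbb F_2^N$. All choices are uniform and independent. Let $V_c$ be the set of chosen variables, and identify assignments to $V_c$ with vectors in $\mathbb F_2^N$.

The vertices of $G$ are the pairs $(c,w)$ with $w\in C$. Those of $H$ are the pairs $(c,w)$ with $w\in C+b_c$. In both graphs, two vertices are adjacent if they disagree on a common variable. Add a disjoint clique on $n-mK<K$ vertices to each.

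Vertices of $G$ with the same $w$ are non-adjacent, so $\chi(G)\le K$.

**Independent sets.** Outside the added clique, an independent set of size $3M$ in $H$ gives an assignment satisfying $3M$ distinct constraints. Since $mK\le M2^{N/2}$, the probability that such an assignment exists is at most
$$2^{NM}\binom m{3M}\Big(\frac K{2^N}\Big)^{3M}\le2^{NM}\Big(\frac{\mathrm e\,mK}{3M2^N}\Big)^{3M}\le2^{-NM/2}<\frac12 .$$
Outside this event, $\alpha(H)\le3M\le2^{29u}k$.

**Expansion.** A *combination* is a tuple $\Lambda=(\lambda_c)\in D^m$, and $|\Lambda|$ is its number of nonzero entries. Regard $\lambda_c$ as a vector supported on $V_c$, and set
$$\partial\Lambda=\sum_c\lambda_c,\qquad b(\Lambda)=\sum_c\langle\lambda_c,b_c\rangle .$$
We claim that with probability at least $3/4$,
$$|\operatorname{supp}\partial\Lambda|>t|\Lambda|/2\quad\text{whenever }1\le|\Lambda|\le4pu. \tag{1}$$

Fix $\Lambda$ with $|\Lambda|=j\le4pu$, and let $s\ge tj$ be the total weight of its entries. Reveal the $s$ corresponding variables in turn. Each repeats an earlier one with probability at most $j/M$. If there are fewer than $s/4$ repeats, then more than $s/2$ variables occur exactly once, and (1) holds for $\Lambda$.

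The choice of $M$ gives $16j/M\le2^{-20u}$. The failure probability for $\Lambda$ is therefore at most $2^s(j/M)^{s/4}\le(16j/M)^{tj/4}$. There are at most $(\mathrm e\,m2^N/j)^j$ combinations with $|\Lambda|=j$. Using $t/4-1\ge t/8$ and $N\ge8$, their total contribution is at most
$$\Big[16\mathrm e\,2^{3N/2}(16j/M)^{t/8}\Big]^j\le\big[16\mathrm e\,2^{-N}\big]^j<5^{-j}.$$
Summing over $j$ proves the claim. Fix an outcome in which both (1) and the bound on $\alpha(H)$ hold.

**Consistent assignments.** For a set $Y$ of at most $pN$ variables, define
$$\mathcal L(Y)=\{\Lambda:\ |\Lambda|\le2pu,\ \operatorname{supp}\partial\Lambda\subseteq Y\}.$$
A sum $\Lambda$ of two members has $|\Lambda|\le4pu$. By (1), $t|\Lambda|/2\le pN$, so $|\Lambda|\le2pu$. Thus $\mathcal L(Y)$ is a vector space. Again by (1), $\partial$ is injective on it.

Call $x\in\mathbb F_2^Y$ *consistent* if $\langle x,\partial\Lambda\rangle=b(\Lambda)$ for all $\Lambda\in\mathcal L(Y)$. The empty assignment is consistent, and so is any restriction of a consistent assignment.

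A consistent $x$ extends consistently to any $Y'\supseteq Y$ with $|Y'|\le pN$. Indeed, consider the functional $\langle x,\cdot\rangle$ on $\mathbb F_2^Y$ and the functional $\partial\Lambda\mapsto b(\Lambda)$ on $\partial\mathcal L(Y')$. They agree on the intersection $\partial\mathcal L(Y)$ of their domains, so they have a common linear extension.

**The strategy.** Duplicator keeps a consistent assignment $x$ to the variables of the pebbled constraints. She ensures that each pebbled $(c,w)$ is matched with $(c,w+x|_{V_c})$.

When a pair is lifted, she restricts $x$ to the at most $p-1$ constraints still pebbled. For each constraint $c$ she chooses a consistent extension $x^c$ covering $V_c$, and plays
$$(c,w)\mapsto(c,\,w+x^c|_{V_c}).$$
On the added clique she plays the identity. Combinations supported on $c$ alone force $x^c|_{V_c}\in C+b_c$, so this map is a bijection.

If Spoiler chooses a vertex of constraint $c$, she keeps $x^c$. All pebbled assignments are then shifted by the same vector, which preserves equality and adjacency. Hence $G\equiv_kH$. ∎

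*Proof of Theorem 3.* By (F2), any $k$ vertices of $H$ induce a graph that also occurs as an induced subgraph of $G$. Splitting $V(H)$ into $\lceil r\rceil$ sets of size at most $k$ gives the upper bounds.

For the lower bounds, apply Lemma 7 with
$$u=\big\lceil\sqrt{\log r\log\log r}\,\big\rceil,\qquad t=\max\{8,\lceil2\log r/u\rceil\}.$$
Both $\chi(G)$ and $\alpha(H)/k$ are then at most $2^{O(\sqrt{\log r\log\log r})}$. The inequalities $\chi(H)\ge n/\alpha(H)$ and $\alpha(G)\ge n/\chi(G)$ give the claims for $\chi$ and $\alpha$. Complementation preserves $\equiv_k$ and gives the claim for $\omega$. ∎

The two ends of the trade-off are also of interest.

**Corollary 2.** *For every $0<\varepsilon<1$ and all large $n$, there are $n$-vertex graphs $G\equiv_kH$ of each of the following kinds.*

1. *$k=\lfloor n^{\varepsilon/2}\rfloor$, $\chi(G)\le(\log n)^{O(1/\varepsilon)}$ and $\chi(H)\ge n^{1-\varepsilon}$.*
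2. *$k$ is arbitrary, $\omega(G)\ge n^{1-\varepsilon}$ and $\omega(H)=O_\varepsilon(k)$.*

*Proof.* Use Lemma 7 with $t=\max\{8,\lceil2\log n/u\rceil\}$. For the first kind take $u=\lfloor\varepsilon\log n/58\rfloor$. For the second take a constant $u$ with $2\log(\mathrm eu)/u<\varepsilon$, and pass to complements. ∎

### 4.2. The Lovász ϑ and SVM-ϑ kernels

The kernels of Johansson et al. (2014) sum over vertex subsets $B$ of all sizes, so they need a separate argument.

The Lovász $\vartheta$ kernel starts from unit vectors $\mathbf u_v$ that are orthogonal on distinct non-adjacent vertices. Its feature for $B$ is
$$\vartheta_B=\min_{\|\mathbf c\|=1}\max_{v\in B}(\mathbf c^\top\mathbf u_v)^{-2},$$
where the vectors are chosen to minimize $\vartheta_V$.

The SVM-$\vartheta$ kernel has the feature $\sum_{v\in B}z_v$, where $z\ge0$ maximizes $2\cdot\mathbf 1^\top z-z^\top(I+A/\rho)z$. Here $A$ is the adjacency matrix and $\rho\ge-\lambda_{\min}(A)$. We take $\rho$ to be a function of the spectrum, and $z$ to be the maximizer of least norm.

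**Corollary 3.** *For even $n$, the lower bounds of Theorem 3 for $\chi$ and $\omega$ are attained by pairs that also have identical features under both of these kernels. This holds for every base kernel and every optimal choice of the vectors $\mathbf u_v$.*

*Proof.* We may assume $k\ge2$ and $r\ge8$. Take a pair from Theorem 3 on $n_0=n/2$ vertices, and attach a new leaf $v'$ to every vertex $v$. This preserves $\equiv_k$, and changes $\chi$ and $\omega$ only when they equal $1$.

In either new graph, giving each pair $\{v,v'\}$ its own basis vector shows that $\vartheta_V\le n_0$. In an optimal solution, therefore, $(\mathbf c^\top\mathbf u_w)^2\ge1/n_0$ for all vertices $w$. The $n_0$ leaf vectors are orthonormal, which forces $\mathbf c=n_0^{-1/2}\sum_v\pm\mathbf u_{v'}$.

Since $\mathbf u_v$ is orthogonal to every leaf vector except $\mathbf u_{v'}$, it follows that $\mathbf u_v=\pm\mathbf u_{v'}$. Thus in both graphs $\vartheta_B$ is the number of pairs $\{v,v'\}$ that meet $B$.

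For SVM-$\vartheta$, averaging over stable colour classes is an orthogonal projection that commutes with $A$. It preserves $z\ge0$ and does not decrease the objective. The maximizer of least norm is therefore constant on classes. It is determined by $\rho$, the class sizes and the numbers $d(X,Y)$, all of which agree in the two graphs. ∎

Attaching leaves also preserves girth, so the same argument shows that the Lovász $\vartheta$ kernel does not approximate the girth. By contrast, 2-equivalent graphs have equal girth. A shortest cycle is found as the first collision in some breadth-first search, and this is expressible with three variables.

### 4.3. Short even cycles

The hypothesis of Theorem 2 cannot be weakened to the absence of short odd cycles.

**Corollary 4.** *For every $g$ and $\varepsilon>0$ there is $\delta>0$ with the following property. For infinitely many $n$ there are $n$-vertex graphs $G\equiv_kH$, with $k\ge n^{1-\varepsilon}$ and no odd cycle of length at most $g$, such that $\chi(H)\ge n^\delta\chi(G)$.*

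*Proof.* By Erdős (1959), there is $\gamma\in(0,1)$ such that for infinitely many $r$ some $r$-vertex graph $F$ has girth greater than $g$ and $\alpha(F)\le r^{1-\gamma}$. Put $s=\lceil2/\varepsilon\rceil$ and $k=r^s$. The proof of Theorem 3 gives $G_0\equiv_kH_0$ on $rk$ vertices with $\chi(G_0)\le r^{o(1)}$ and $\alpha(H_0)\le r^{o(1)}k$.

Let $G=G_0\times F$ and $H=H_0\times F$ be the tensor products, which have $n=r^{s+2}$ vertices. They are $k$-equivalent, as Duplicator can play the identity on $F$. Both map homomorphically to $F$, so neither has a short odd cycle. Also $\chi(G)\le\chi(G_0)$.

The fractional chromatic number of a tensor product is the minimum of those of its factors (Zhu, 2011). Hence $\chi(H)\ge r^\gamma$ for large $r$, and $\delta=\gamma/(2s+4)$ works. ∎

## 5. Conclusion

On general graphs, the $k$-dimensional WL kernel determines the chromatic, independence and clique numbers only within a factor $(n/k)^{1-o(1)}$. Adding the Lovász $\vartheta$ and SVM-$\vartheta$ kernels does not improve this for the chromatic and clique numbers. On graphs of large enough constant girth, the factor in dimension $n^\varepsilon$ drops to a constant. In such dimensions, the chromatic number can be hidden beyond a constant factor only with the help of short cycles.

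We do not know whether one fixed girth allows dimension $n^{o(1)}$, or even polylogarithmic dimension, in Theorem 2. Our proof needs girth exponential in $1/\varepsilon$ because Lemma 3 doubles the length of a walk at each refinement.

## References

Atserias, A. and Dawar, A. Definable inapproximability: new challenges for Duplicator. *Journal of Logic and Computation*, 29(8):1185–1210, 2019.

Babai, L. On the order of uniprimitive permutation groups. *Annals of Mathematics*, 113:553–568, 1981.

Babai, L. and Wilmes, J. Quasipolynomial-time canonical form for Steiner designs. In *STOC*, 2013.

Bollobás, B. Distinguishing vertices of random graphs. *Annals of Discrete Mathematics*, 13, 1982.

Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12(4):389–410, 1992.

Chen, X., Sun, X., and Teng, S.-H. Multi-stage design for quasipolynomial-time isomorphism testing of Steiner 2-systems. In *STOC*, 2013.

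Dawar, A. and Molnár, B. Undefinability of approximation of 2-to-2 games. In *CSL*, 2025.

Emamjomeh-Zadeh, E., Kempe, D., and Singhal, V. Deterministic and probabilistic binary search in graphs. In *STOC*, 2016.

Erdős, P. Graph theory and probability. *Canadian Journal of Mathematics*, 11:34–38, 1959.

Feige, U. and Kilian, J. Zero knowledge and the chromatic number. *Journal of Computer and System Sciences*, 57(2):187–199, 1998.

Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

Håstad, J. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Mathematica*, 182:105–142, 1999.

Hella, L. Logical hierarchies in PTIME. *Information and Computation*, 129(1):1–19, 1996.

Immerman, N. and Lander, E. Describing graphs: a first-order approach to graph canonization. In *Complexity Theory Retrospective*, pp. 59–81. Springer, 1990.

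Johansson, F. D., Jethava, V., Dubhashi, D., and Bhattacharyya, C. Global graph kernels using geometric embeddings. In *ICML*, 2014.

Kriege, N. M., Morris, C., Rey, A., and Sohler, C. A property testing framework for the theoretical expressivity of graph kernels. In *IJCAI*, 2018.

Kriege, N. M., Johansson, F. D., and Morris, C. A survey on graph kernels. *Applied Network Science*, 5, 2020.

Morris, C., Kersting, K., and Mutzel, P. Glocalized Weisfeiler–Lehman graph kernels: global-local feature maps of graphs. In *ICDM*, 2017.

O'Donnell, R., Wright, J., Wu, C., and Zhou, Y. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *SODA*, 2014.

Pikhurko, O. and Verbitsky, O. Edit distance and domination within Weisfeiler–Leman classes. arXiv:2612.11574, 2026.

Schoenebeck, G. Linear level Lasserre lower bounds for certain k-CSPs. In *FOCS*, 2008.

Tulsiani, M. CSP gaps and reductions in the Lasserre hierarchy. In *STOC*, 2009.

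Zhu, X. The fractional version of Hedetniemi's conjecture is true. *European Journal of Combinatorics*, 32(7):1168–1175, 2011.
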